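# Age-Optimal UAV Scheduling for Identical Sensors: A Small Battery Reserve Makes Non-Concave Recharging Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a UAV that fetches data from $S$ identical sensor nodes (SNs), one per trip, to minimize the average age of information (AoI) over a finite horizon. Ahani, Yuan, and Zhao identified this scenario as tractable when the battery holds exactly one trip. We prove that it becomes strongly NP-hard when the battery holds $1+\varepsilon$ trips, for every fixed rational $\varepsilon\in(0,1)$, if the recharging function may be non-concave. This holds although round robin remains an optimal visiting order. In slotted time the problem is XNLP-complete with parameter $S$. Next, we show that concave piecewise linear recharging is tractable in continuous time. Finally, for slotted instances of unary size $n$, we give a labeling algorithm that is exact with $n^{S+3}$ labels per node and $(1+\eta)$-optimal with $n^{O(1/\eta)}$. An exact algorithm with exponent $o(S)$ would solve $k$-Clique with exponent $o(k)$, and no fully polynomial approximation scheme exists unless P = NP.

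**Index Terms**—Age of information, battery recharging, computational complexity, graph labeling, UAV.

## I. Introduction

### A. Motivations

AoI measures how old the newest available packet of a source is [1]. Ahani, Yuan, and Zhao [2] introduced age-optimal UAV scheduling (AUS), in which a UAV carries data from SNs to a base station (BS) and recharges there according to a possibly non-linear function. They proved AUS NP-hard. They also singled out a tractable symmetric case, S-AUS, where the SNs are identical and a full battery lasts one trip. For general instances they proposed a graph labeling algorithm (GLA) that stores at most $K$ partial solutions per node. It is natural to ask how far the tractable case extends, and how large $K$ must be.

The works [3]–[6] establish hardness for related problems. In [3] and [4], minimizing average or maximum AoI is shown to be NP-hard for an agent that must choose a route in a graph. In [5], the difficulty lies in ordering the messages of different senders. In [6], jobs are scheduled with linear recharging under completion-time and deadline objectives. Many variants are NP-hard, but all variants with equal energy demands are polynomial. On the positive side, [7] proves that serving the oldest source first is optimal for sources with a common penalty, and computes waiting times by dynamic programming. In [8], offline update times under energy harvesting are obtained by minimizing a sum of squares.

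These hardness results all rest on ordering or grouping dissimilar objects. One might therefore expect identical SNs, whose optimal order is known, to be easy to schedule. We show that choosing how long to recharge is hard by itself. To our knowledge, this is the first hardness result for AUS in which there is no routing or ordering decision to make.

### B. Contributions

We take S-AUS with linear AoI cost and enlarge the battery by a fraction $\varepsilon<1$ of one trip. Our contributions are as follows:

- We prove strong NP-hardness for every fixed rational $\varepsilon\in(0,1)$, and XNLP-completeness in $S$ for slotted time. The reduction uses a non-concave recharging function. In continuous time, the problem is polynomial in the unary input size if $\varepsilon=0$, or if recharging is concave and piecewise linear beyond a minimum charging time.
- For slotted time, we design a labeling algorithm with a proven trade-off between the number of labels and the AoI. It yields a polynomial-time approximation scheme in the unary input size.
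- We derive conditional lower bounds on $K$ that hold for any efficiently computable domination rules. In particular, the exponent $\Theta(S)$ is optimal for exact labeling unless $k$-Clique can be solved with exponent $o(k)$.

## II. System Model

A UAV serves $S$ SNs during $[0,T]$. A *trip* goes from the BS to one SN and back, and each leg takes time $r$ and energy $E/2$. The SN generates a packet when the UAV arrives, and the BS receives it $r$ time units later. Let $u(s,t)$ be the timestamp of the newest packet of SN $s$ at the BS, with $u(s,0)=0$. The objective is to minimize the average AoI $J/(ST)$, where
$$J=\int_0^T\sum_{s=1}^S\big(t-u(s,t)\big)\,dt .$$
The battery has capacity $B$ and starts full. A stay of length $w$ at the BS adds energy $g(w)$, up to the capacity. The function $g$ is non-decreasing, with $g(0)=0$.

**Definition.** In S-AUS($\varepsilon$), where $0\le\varepsilon<1$, the capacity is $B=(1+\varepsilon)E$, and a flight between two SNs consumes more than $\varepsilon E$.

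Thus no trip can visit two SNs, and S-AUS(0) is the symmetric case of [2] with linear cost. For example, if the SNs are equally spaced on a circle around the BS and energy is proportional to distance, then $\varepsilon=1/S$ is admissible.

The data $r\le T$, $E$, and $B$ are integers, and $n=S+T+B$ is the *size* of an instance. Unless stated otherwise, $g$ is a table of integers in $[0,B]$, with $g(w)=g(\lfloor w\rfloor)$. A schedule is *slotted* if all departure times are integers. Without this restriction we speak of *continuous time*.

Consider a schedule that completes $M$ trips, with packets generated at times $\sigma_1<\dots<\sigma_M$. Put $H=T-r$. Let $\sigma_j=0$ for $j\le0$ and $\sigma_j=H$ for $j>M$. The *gaps* $z_j=\sigma_j-\sigma_{j-1}$ vanish outside $1\le j\le M+1$, sum to $H$, and satisfy $z_1\ge r$ and $z_{M+1}\ge0$. Positions $2,\dots,M$ are called *interior*. An interior gap $z_j$ corresponds to a stay of length $z_j-2r$.

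For any finitely supported real sequence $z$, define
$$W_j(z)=\sum_{i=j-S+1}^{j}z_i,\qquad Q(z)=\sum_jW_j(z)^2,$$
$$p_j(z)=\sum_{i=j}^{j+S-1}W_i(z)=\sum_i\big(S-|i-j|\big)_+\,z_i .$$
We call the index range of $W_j$ a *window*. Direct expansion gives
$$Q(z+\xi)=Q(z)+2\sum_jp_j(z)\xi_j+Q(\xi),\tag{1}$$
$$p_{j+1}(z)-2p_j(z)+p_{j-1}(z)=z_{j+S}-2z_j+z_{j-S}.\tag{2}$$

The optimal order in the next lemma is due to [2], [7]. We include a proof because we need the formula.

**Lemma 1.** *For given departure times, round robin is optimal and attains*
$$J=\tfrac12S(T^2-H^2)+\tfrac12Q(z).$$

*Proof.* After $j$ deliveries, $\sum_su(s,t)\le\sigma_j+\dots+\sigma_{j-S+1}$, with equality for round robin. Integrating, round robin attains $J=ST^2/2-\sum_jW_j\,(H-\sigma_j)$, where $W_j=\sigma_j-\sigma_{j-S}$. Now sum the identity
$$(H-\sigma_{j-S})^2-(H-\sigma_j)^2=W_j^2+2W_j(H-\sigma_j)$$
over $1\le j\le M+S$. The left side telescopes to $SH^2$, which gives the formula. ∎

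From now on all schedules use round robin, and we minimize $Q$.

**Remark.** GLA evaluates AoI at the start of each slot. For slotted schedules with unit slots, this subtracts $ST/2$ from $J$. The constant in Lemma 1 stays non-negative, so our results are unaffected. GLA also allows a stay to be split into several recharges. This gives no advantage in our hard instances.

## III. Complexity Analysis

We reduce from the following problem, which we call *Banded Clique*. The input is a graph on $\{1,\dots,N\}$, a partition of its vertices into classes $V_1,\dots,V_\ell$, and an integer $k$ with $2\le k\le\ell\le N$. The task is to decide whether there are vertices $v_i\in V_i$ such that $v_i$ and $v_j$ are adjacent whenever $0<|i-j|<k$.

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1)$, or let $\varepsilon=1/S$. From an instance of Banded Clique one can compute, in logarithmic space, an integer $\Theta$ and an instance of S-AUS($\varepsilon$) with $S=2k+2$ and $n=N^{O(1)}$ such that:*

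1. *if the answer is yes, some slotted schedule has $Q\le\Theta-1$;*
2. *if the answer is no, every schedule, even in continuous time, has $Q>\Theta$.*

The idea is that $Q$ penalizes differences between gaps that are $S$ positions apart, so the last $S$ gaps act as a memory. The obstacle is that the same function $g$ applies to every trip. We overcome it by making the optimal gaps drift steadily, so that different stages of the schedule read different parts of the table of $g$.

### A. Transfer Programs

A *transfer program* has $m$ integer registers, initially zero, a bound $\nu$, and a list of $P$ instructions. An instruction $(a,b,D,D')$ names two distinct registers and two sets of integers in $[-\nu,\nu]$. Executing it replaces the contents of $a$ and $b$ by a pair in $D\times D'$ with the same sum. The program *accepts* if all instructions can be executed in order so that every register ends at zero.

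**Lemma 3.** *Banded Clique reduces in logarithmic space to acceptance of a transfer program with $m=k+1$ and $P,\nu=N^{O(1)}$.*

*Proof.* We use the standard device of coding vertices by a Sidon set, in the style of [9]. Let $\chi(v)=v+(2N+1)v^2$. The sum $\chi(u)+\chi(v)$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. Put $\nu=k\chi(N)$, and let $I$ be the set of integers in $[-\nu,\nu]$. Let $a_i\in\{1,\dots,k\}$ be congruent to $i$ modulo $k$.

For $i=1,\dots,\ell$, first issue $(a_i,m,\chi(V_i),I)$. This loads the code of an arbitrary $v_i\in V_i$ into register $a_i$, while register $m$ keeps the total at zero. Then, for each $j\ge1$ with $i-k<j<i$, issue
$$(a_j,a_i,D_{ji},\{0\})\quad\text{and}\quad(a_j,a_i,\chi(V_j),\chi(V_i)),$$
where $D_{ji}=\{\chi(u)+\chi(v):u\in V_j,\ v\in V_i,\ uv\text{ is an edge}\}$. The first of these can be executed exactly when $v_j$ and $v_i$ are adjacent. The second restores both codes, because the classes are disjoint. After $i=\ell$, clear the registers by issuing $(a,m,\{0\},I)$ for $a=1,\dots,k$. ∎

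### B. Construction

Given the program, set
$$S=2m,\qquad U=100SP\nu,\qquad \Lambda=2\nu U,\qquad R=2P\Lambda+4,\qquad M=(R+2)S-1,$$
$$L=4\nu U,\qquad X=(R+1)mL,\qquad d=32M^2X,\qquad r=d/8 .$$
These values satisfy $400S^2\le M\le U^2/10$, and hence
$$\sqrt{2M}+1<U/2.\tag{3}$$

*Reference gaps.* For $0\le\rho\le R$ and $1\le c\le m$, let
$$\alpha(\rho,c)=\rho S+m+c,\qquad \beta(\rho,c)=(\rho+1)S+c .$$
The positions $1,\dots,M+1$ consist of $m$ initial positions, the blocks $\alpha(0,\cdot),\beta(0,\cdot),\dots,\alpha(R,\cdot),\beta(R,\cdot)$, and $m$ final positions. We call $\alpha(\rho,\cdot)$ *row* $\rho$. The *mirror* of position $j$ is $M+2-j$. In particular, the mirror of $\alpha(\rho,c)$ is $\beta(R-\rho,m+1-c)$.

Define
$$z^*_1=d/2,\qquad z^*_2=\dots=z^*_m=d,\qquad z^*_{\alpha(\rho,c)}=d-(\rho m+c)L,$$
and give each mirror position the same value. Every interior reference gap lies in $[d-X,d]$. Set
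$$H=\sum_jz^*_j,\qquad T=H+r,\qquad \Theta=Q(z^*)+2M .$$

We will compare with the uniform sequence $e=(\frac12,1,\dots,1,\frac12)$ having $M'+1$ entries, where $M'\ge S$. It satisfies
$$W_j(e)=\min\{\,j-\tfrac12,\ S,\ M'+S+\tfrac12-j\,\},\qquad 1\le j\le M'+S.\tag{4}$$

The *price* of position $j$ is $\pi_j=2\big(p_j(z^*)-p_1(z^*)\big)$. The positions $\alpha(\rho,c)$ and $\beta(\rho,c)$ with $1\le\rho\le R-1$ are called *central*.

**Lemma 4.** *The prices have the following properties.*

*(a) $\pi_1=\pi_{M+1}=0$, and $Sd\le\pi_j\le2S^2d$ for interior $j$.*

*(b) All central positions have the same price $\bar\pi$.*

*(c) For interior $i,j$, if $z^*_i<z^*_j$ then $\pi_i\ge\pi_j$.*

*Proof.* Write $p_j=p_j(z^*)$. This sequence is mirror-symmetric. With $M'=M$, the entries of $z^*-de$ lie in $[-X,0]$, so
$$d\,p_j(e)-S^2X\le p_j\le d\,p_j(e).$$
By (4), $p_{j+1}(e)-p_j(e)=S-j+\frac12$ for $1\le j\le S$, and $p_j(e)=S^2$ for $S+1\le j\le M+1-S$. Since $d>2S^2X$, we obtain
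$$p_1<p_2<\dots<p_S<p_j\qquad(S+1\le j\le M+1-S),\tag{5}$$
as well as $p_2-p_1\ge Sd/2$ and $p_j\le S^2d$. This proves (a).

The central positions form the interval $[S+m+1,\,RS+m]$. At each of them, $z^*_{j-S},z^*_j,z^*_{j+S}$ is an arithmetic progression. By (2), $p_j$ is affine on $[S+m,\,RS+m+1]$. This interval is mirror-symmetric, so $p_j$ is constant on it. This proves (b).

For $S+2\le j\le S+m$ we have $z^*_{j-S}=d>z^*_j$ and $z^*_{j+S}>z^*_j$, so the second difference in (2) is positive. As $p_{S+m}=p_{S+m+1}$, it follows that
$$p_{S+1}>p_{S+2}>\dots>p_{S+m}=p_{S+m+1}.\tag{6}$$
Up to mirroring, the interior positions in non-decreasing order of $z^*_j$ are $S+1,\dots,S+m$, then the central positions, and then $S,S-1,\dots,2$. By (6), (b), and (5), the prices are non-increasing along this list. This proves (c). ∎

*Offsets.* Each interior position $j$ receives a set $Y_j$ of integers in $[-\nu U,\nu U]$. The $i$th instruction $(a,b,D,D')$ *owns* rows $(i-1)\Lambda+2,\dots,i\Lambda+1$. For a row $\rho$ that it owns, define the sets as follows:

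- If $c\notin\{a,b\}$, then $Y_{\alpha(\rho,c)}$ consists of the multiples of $U$ in $[-\nu U,\nu U]$.
- If $c\in\{a,b\}$ and $\rho\le i\Lambda$, then $Y_{\alpha(\rho,c)}$ consists of all integers in $[-\nu U,\nu U]$.
- If $\rho=i\Lambda+1$, then $Y_{\alpha(\rho,a)}=U\cdot D$ and $Y_{\alpha(\rho,b)}=U\cdot D'$.

Mirror positions receive the same sets, and all remaining sets are $\{0\}$. In particular, $Y_{\beta(\rho,c)}=\{0\}$ for $\rho\le P\Lambda+2$. Two interior positions either have the same reference gap and the same set, or have reference gaps at least $L$ apart. Let
$$\mathcal A=\{z^*_j+y:\ 2\le j\le M,\ y\in Y_j\}\subseteq[d-X,d].$$
For $z\ge d-X$, let $\hat z$ be the largest element of $\mathcal A$ not exceeding $z$.

*Recharging function.* Let $G$ be the continuous piecewise linear function on $[d-X,d]$ with $G(d)=0$ and right derivative
$$G'(x)=\max\{\pi_j:\ 2\le j\le M,\ z^*_j>x\}.$$
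It is increasing and concave, and it takes integer values at integers.

Fix an interior $j$. We have $G'(x)\ge\pi_j$ for $x<z^*_j$ by definition, and $G'(x)\le\pi_j$ for $x>z^*_j$ by Lemma 4(c). Hence
$$G(x)\le G(z^*_j)+\pi_j(x-z^*_j).\tag{7}$$
Moreover, $G'=\bar\pi$ between $d-(Rm+1)L$ and $d-(m+1)L$. This range contains $z^*_j$ and $z^*_j+Y_j$ for every position in an owned row. Therefore (7) is an equality whenever $x-z^*_j\in Y_j$.

Put
$$\delta=-\sum_{j=2}^MG(z^*_j),\qquad E=\delta/\varepsilon,\qquad B=E+\delta .$$
Then $0<\delta\le2MXS^2d$, and $G\ge G(d-X)\ge-\delta>-E$. Finally, define
$$g(z-2r)=\begin{cases}0,&z<d-X,\\ E+G(\hat z),&d-X\le z<3d/2,\\ B,&z\ge3d/2.\end{cases}\tag{8}$$

This function is non-decreasing. Splitting a stay does not help: two recharges of positive yield last at least $3d/2-2X\ge5d/4$, and a single stay of that length fills the battery.

Multiplying all energies by the numerator of $\varepsilon$ makes them integers. We keep the unscaled values in the proof. Every number above is polynomially bounded and is obtained by a constant number of nested sums, maxima, and searches over polynomial ranges. Hence the construction runs in logarithmic space.

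### C. Correctness

**Lemma 5.** *If the program accepts, some slotted schedule has $Q\le\Theta-1$.*

*Proof.* Take an accepting execution. Let $y_{i\Lambda+1,c}$ be $U$ times the content of register $c$ after $i$ instructions. In the rows owned by an instruction, move one unit per row between its two entries until they reach their new values. At most $2\nu U=\Lambda$ moves are needed. Set $y_{\rho,c}=0$ in all other rows. Every row sums to zero.

Let $\xi_{\alpha(\rho,c)}=y_{\rho,c}$, use the same values at the mirror positions, and let $\xi_j=0$ elsewhere. Then $\xi_j\in Y_j$ for interior $j$, and $\sum_j\xi_j=0$. Consider the gaps $z=z^*+\xi$.

All non-zero $\xi_j$ are central, so $\sum_j\pi_j\xi_j=\bar\pi\sum_j\xi_j=0$. Equality in (7) then gives $\sum_{j=2}^MG(z_j)=-\delta$. Since $G\le0$, the battery level at the start of trip $j$ is
$$B+\sum_{i=2}^jG(z_i)\in[E,B].$$
Also $z_1=z_{M+1}=4r$, so the schedule is feasible.

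No window meets both an owned row and the mirror of an owned row. By symmetry, consider a window of the first kind. Apart from zeros, it contains the first $c$ entries of some row $\rho$ and the last $m-c$ entries of row $\rho-1$. Since rows sum to zero, its sum is
$$\sum_{c'\le c}(y_{\rho,c'}-y_{\rho-1,c'})\in\{-1,0,1\}.$$
Thus $Q(\xi)\le M+S<2M$. By (1), $Q(z)=Q(z^*)+Q(\xi)\le\Theta-1$. ∎

**Lemma 6.** *Every feasible schedule with $Q\le\Theta$ has exactly $M$ trips.*

*Proof.* Suppose that the schedule has $M'$ trips, and put $d_0=d-X\ge d/2$. After a trip the battery holds at most $\delta<E$. By (8), every interior gap is therefore at least $d_0$. Note that $Md_0\le H\le Md$.

If $M'>M$, then $H\ge r+Md_0>Md$ because $r>MX$. This is a contradiction.

For $M'\ge S$, let $\Phi(M')=Q(e)$. By (4),
$$\Phi(M')=(M'-S)S^2+2\sum_{j=1}^S(j-\tfrac12)^2\le M'S^2 .$$
The form $Q$ has non-negative coefficients, so $Q(z^*)\le d^2\Phi(M)\le MS^2d^2$.

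If $M'<S$, then $W_S(z)=H$. Hence $Q(z)\ge M^2d^2/4\ge100MS^2d^2>\Theta$.

Finally, let $S\le M'<M$ and write $z=d_0e+\omega$. The interior entries of $\omega$ are non-negative, and
$$\Omega=\sum_j\omega_j=H-M'd_0\ge(M-M')d_0 .$$
By (4), $W_j(e)$ is concave in $j$. Thus $p_j(e)$ is concave on $[1,M'+1]$, and it equals $S^2/2$ at both ends. It follows that $2\sum_jp_j(d_0e)\omega_j\ge S^2d_0\Omega$.

The $M'+S\le2M$ window sums of $\omega$ add up to $S\Omega$. By Cauchy–Schwarz, $Q(\omega)\ge S^2\Omega^2/(2M)$. Now (1) gives
$$Q(z)\ge d_0^2\Phi(M')+S^2d_0\Omega+\frac{S^2\Omega^2}{2M}\ge d_0^2\Phi(M)+\frac{S^2d_0^2}{2M}.$$
Using $d^2-d_0^2\le2dX$, we conclude that
$$Q(z)-Q(z^*)\ge\frac{S^2d^2}{8M}-2dXMS^2=2dXMS^2>2M .$$
So $Q(z)>\Theta$ in this case as well. ∎

**Lemma 7.** *If a feasible schedule in continuous time has $Q\le\Theta$, the program accepts.*

*Proof.* By Lemma 6, the schedule has $M$ trips. Put $\xi=z-z^*$, so that $\sum_j\xi_j=0$. By (1) and Lemma 4(a),
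$$\sum_{j=2}^M\pi_j\xi_j+Q(\xi)\le2M .$$
The trips consume energy $ME$, so
$$\sum_{j=2}^Mg(z_j-2r)\ge ME-B=\sum_{j=2}^M\big(E+G(z^*_j)\big).$$
Define $\lambda_j=\pi_j\xi_j-\big[g(z_j-2r)-E-G(z^*_j)\big]$. The last two inequalities give
$$\sum_{j=2}^M\lambda_j+Q(\xi)\le2M.\tag{9}$$

*Step 1: the gaps are close to $\mathcal A$.* If $z_j\ge3d/2$, then $\xi_j\ge d/2$, and
$$\lambda_j\ge Sd^2/2-2\delta\ge Sd\,(16M^2X-4MXS)>2M .$$
If $z_j<3d/2$, then (7) and (8) give
$$\lambda_j\ge\pi_j(z_j-\hat z_j)\ge2M(z_j-\hat z_j)\ge0 .$$
By (9), the first case does not occur, $\sum_{j=2}^M(z_j-\hat z_j)\le1$, and $Q(\xi)\le2M$.

Let $\zeta_j=\hat z_j-z^*_j$ for interior $j$, and let $\zeta_j=\xi_j$ otherwise. Then $|W_j(\zeta)|\le\sqrt{2M}+1$ for all $j$. By (3),
$$|W_j(\zeta)|<U/2,\qquad|\zeta_j-\zeta_{j-S}|=|W_j(\zeta)-W_{j-1}(\zeta)|<U.\tag{10}$$

*Step 2: each gap uses its own part of $\mathcal A$.* We show by induction that $\zeta_j\in Y_j$ for all interior $j$. We have $\zeta_j=0$ for $j\le0$, and $|\zeta_1|=|W_1(\zeta)|<U/2$. So in the induction step $|\zeta_{j-S}|\le\nu U$, and (10) gives $|\zeta_j|<2\nu U$.

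Write $\hat z_j=z^*_i+y$ with $y\in Y_i$. Then $|z^*_i-z^*_j|=|\zeta_j-y|<3\nu U<L$. Hence $z^*_i=z^*_j$ and $\zeta_j=y\in Y_i=Y_j$.

*Step 3: the rows describe an execution.* Put $y_{\rho,c}=\zeta_{\alpha(\rho,c)}$. For $1\le\rho\le P\Lambda+1$, the window ending at $\alpha(\rho,m)$ consists of row $\rho$ and the block $\beta(\rho-1,\cdot)$, on which $\zeta$ vanishes. By (10), row $\rho$ has a sum of absolute value less than $U/2$. Each row $i\Lambda+1$, for $0\le i\le P$, consists of multiples of $U$, so its sum is zero.

Consider the $i$th instruction $(a,b,D,D')$. An entry $c\notin\{a,b\}$ is a multiple of $U$ in all of the rows $(i-1)\Lambda+1,\dots,i\Lambda+1$. By (10), it is constant there. Entries $a$ and $b$ therefore have the same sum in the first and last of these rows, and they end in $U\cdot D$ and $U\cdot D'$.

Dividing the rows $i\Lambda+1$ by $U$ thus gives an execution of the program. It starts at zero because row 1 is zero. Row $P\Lambda+2$ is also zero, so (10) forces row $P\Lambda+1$ to be zero. Hence the execution accepts. ∎

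Lemmas 3, 5, and 7 establish Theorem 2.

### D. Consequences and Tractable Cases

The class XNLP consists of the parameterized problems solvable nondeterministically in time $\varphi(k)n^{O(1)}$ and space $\varphi(k)\log n$. Here and below, $\varphi$ denotes a computable function. An XNLP-hard problem is W[$t$]-hard for every $t$ [10].

**Corollary 8.** *Let $\varepsilon$ be as in Theorem 2. The following hold for S-AUS($\varepsilon$), in both slotted and continuous time.*

*(a) It is strongly NP-hard. Unless P = NP, no algorithm finds a $(1+\eta)$-optimal schedule in time polynomial in $n$ and $1/\eta$.*

*(b) It is XNLP-hard with parameter $S$. The slotted decision problem is XNLP-complete.*

*(c) An exact algorithm with running time $\varphi(S)n^{o(S)}$ would solve $k$-Clique on $N$ vertices in time $\varphi'(k)N^{o(k)}$, for some computable $\varphi'$.*

*Proof.* For $\ell=k$, Banded Clique is Multicolored Clique, to which $k$-Clique reduces in polynomial time with the same $k$ [11]. This gives strong NP-hardness and (c). By Lemma 1, the two cases of Theorem 2 differ in $J$ by more than $1/2$, while $J\le ST^2/2$. Accuracy $\eta=1/(ST^2)$ therefore separates them, which proves (a).

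For (b), we use Chained Multicolored Clique, which is XNLP-complete with parameter $k$ [10, Theorem 3.5]. Its vertices have levels and $k$ colors. One must select a vertex of each color in each level, so that the selected vertices of any two consecutive levels form a clique. List the classes by level and then by color, and join all vertices whose levels differ by at least two. The result is an equivalent instance of Banded Clique with parameter $2k$.

For membership, guess the stays one at a time. It suffices to store the last $S$ generation times, the battery level, and a partial sum of $Q$. This takes $O(S\log n)$ bits. ∎

The next theorem shows that, in continuous time, the hardness needs both the reserve and the non-concavity. Part (i) supplies the departure times for the tractable case of [2].

**Theorem 9.** *In continuous time, S-AUS($\varepsilon$) can be solved in time polynomial in $n$ and the encoding length of $g$ if either*

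*(i) $\varepsilon=0$, or*

*(ii) $g$ is zero on $[0,w_{\min})$, and concave and piecewise linear with given rational pieces on $[w_{\min},\infty)$.*

*Proof.* Enumerate the number of trips $M\le T/(2r)$. For each $M$, minimize the convex quadratic $Q(z)$ subject to $z_1\ge r$, $z_{M+1}\ge0$, $\sum_jz_j=H$, and the battery constraints.

In case (i), the battery constraints are $z_j\ge2r+\min\{w:g(w)\ge E\}$ for interior $j$. In case (ii), introduce variables $B_j$ for the levels at departure, with $B_1=B$ and
$$z_j\ge2r+w_{\min},\qquad E\le B_j\le B,\qquad B_j\le B_{j-1}-E+g(z_j-2r)$$
for interior $j$. By induction the true level is at least $B_j$, so these constraints describe exactly the feasible gaps. Since $g$ is a minimum of affine functions on the relevant range, the constraints are linear. Convex quadratic programs with rational data can be solved exactly in polynomial time [12]. ∎

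## IV. Algorithm Design

We now develop a labeling algorithm for slotted S-AUS($\varepsilon$), with any $\varepsilon\in[0,1)$ and any table $g$. It follows the time-sliced approach of [2], but its labels remember only every $h$th generation time, where $h\ge1$ is an integer parameter.

### A. Surrogate Cost

Trips whose index is a multiple of $h$ are called *anchors*. Let $j^+=h\lceil j/h\rceil$ and $j^-=h\lfloor j/h\rfloor$. The algorithm minimizes
$$\bar Q=\sum_{j=1}^{M+S}\big(\sigma_{j^+}-\sigma_{(j-S)^-}\big)^2,$$
which involves only generation times whose index is a multiple of $h$.

### B. Label Creation

A label is stored at the BS node of the slot in which a trip ends. It contains the trip index $j$, the battery level, the times of the latest $\lceil S/h\rceil+1$ anchors, and a cost. Anchors of non-positive index have time zero. The cost is the sum of those terms of $\bar Q$ whose larger index is at most $j$.

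Starting from the empty schedule, the algorithm processes the slots in increasing order. It extends each label by every integer stay that permits another trip. When the new trip is an anchor, the terms that end at this anchor are added to the cost. The stored anchors suffice to evaluate them.

Each label is also completed into a full schedule, by setting all later generation times to $H$ and adding the remaining terms. The completed schedule of least cost is returned.

### C. Label Domination

Two labels at the same node that differ only in cost have the same feasible continuations, with the same future costs. The algorithm keeps only the cheaper one. It therefore minimizes $\bar Q$ exactly, and stores
$$K\le n^{\lceil S/h\rceil+3}\tag{11}$$
labels per node. Its running time is polynomial in $n$ and this bound.

## V. Performance Evaluation

Our evaluation is analytical. We first bound the loss of the algorithm, and then bound what any labeling algorithm can achieve.

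**Theorem 10.** *For slotted S-AUS($\varepsilon$), the algorithm with $h=1$ is exact and uses $K\le n^{S+3}$. For $0<\eta\le1$, the choice $h=\max\{1,\lfloor\eta S/6\rfloor\}$ gives an average AoI of at most $1+\eta$ times the optimum, with $K\le n^{12/\eta+4}$.*

*Proof.* The bounds on $K$ follow from (11), since the second choice of $h$ has $S/h\le12/\eta$. If $h=1$, then $\bar Q=Q$.

Otherwise, $h\le\eta S/6$. Let $Q_x$ be defined like $Q$, with windows of length $x$:
$$Q_x=\sum_{i,j}\big(x-|i-j|\big)_+\,z_iz_j .$$
Since the generation times are non-decreasing, $Q\le\bar Q\le Q_{S+2h}$. Since the gaps are non-negative, $Q_x$ is convex in $x$. A window of length $2S$ consists of two windows of length $S$, so $Q_{2S}\le4Q$. Hence
$$\bar Q\le\Big(1-\frac{2h}S\Big)Q+\frac{2h}S\cdot4Q\le(1+\eta)Q .$$
A schedule that minimizes $\bar Q$ is therefore $(1+\eta)$-optimal for $Q$. By Lemma 1, the same holds for $J$. ∎

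By a *labeling algorithm* we mean any algorithm that keeps at most $K$ labels per node of the time-sliced graph and uses time polynomial in $n$ and $K$. This includes GLA, and it also includes GLA with any other polynomial-time rules for domination and eviction.

**Corollary 11.** *Let $\varepsilon$ be as in Theorem 2, and suppose that a labeling algorithm is exact on slotted S-AUS($\varepsilon$).*

*(a) If $K=n^{O(1)}$, then P = NP.*

*(b) If $K=\varphi(S)n^{O(1)}$, then FPT = W[$t$] for every $t$.*

*(c) If $K=\varphi(S)n^{o(S)}$, then $k$-Clique is solvable in time $\varphi'(k)N^{o(k)}$.*

*Proof.* Substitute each bound on $K$ into the running time and apply Corollary 8. ∎

Since S-AUS($\varepsilon$) is a special case of AUS, these bounds also apply to the general problem. We state (c) in terms of Clique because refutations of the Exponential Time Hypothesis have recently been reported. The hypotheses that remain available, including one that excludes the conclusion of (c), are discussed in [13].

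Spending more time on pruning is also unlikely to save memory. Pilipczuk and Wrochna [14] conjecture that Longest Common Subsequence on $k$ strings cannot be solved simultaneously in time $n^{\varphi(k)}$ and space $\varphi(k)n^{O(1)}$. The conjecture transfers to every XNLP-hard problem [10]. If it holds, Corollary 8(b) rules out an exact algorithm with memory $\varphi(S)n^{O(1)}$, even one that is given time $n^{\varphi(S)}$.

## VI. Conclusion

This paper has shown that the tractability of symmetric UAV scheduling does not survive a small battery reserve when the recharging function is unrestricted. With identical SNs, linear AoI cost, and a known optimal order, choosing the recharging times is strongly NP-hard and XNLP-hard in $S$. In slotted time, $n^{O(S)}$ labels suffice for exact solution, and the exponent cannot be made $o(S)$ without a corresponding improvement for Clique. Any fixed accuracy can be reached with polynomially many labels.

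The hard instances use a finite horizon and a staircase recharging function built for the reduction. The complexity of the long-run average for identical SNs remains open, as does the question of whether the exponent in Theorem 10 can be made independent of $\eta$.
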